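# The Airy Kernel on a Union of Intervals: Eigenvalues and Counting Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Airy kernel on an expanding half-line, Tracy and Widom used a commuting differential operator to find the asymptotics of the largest eigenvalues and of $E(n)/E(0)$, where $E(n)$ is the probability of exactly $n$ points. We obtain such asymptotics on $tJ$, $t\to\infty$, for every finite union of intervals $J$ that is bounded below and meets the negative axis. Infinitely many components are allowed, provided that the complement of $J$ is homogeneous in Carleson's sense and all but finitely many components lie to the left of some negative point of $J$. We also treat $n=\kappa t^{3/2}+O(1)$, for each fixed $\kappa>0$ below the mean value, and find the $n$th eigenvalue and $E(n+1)/E(n)$. The formulas have relative error $o(1)$. Their prefactors may oscillate, and are expressed through Hardy spaces of multivalued functions.

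## I. Introduction

This paper concerns the point process that describes the edge of the spectrum in the Gaussian Unitary Ensemble. Its correlation kernel is the Airy kernel
$$K(x,y)=\frac{\mathrm{Ai}(x)\mathrm{Ai}'(y)-\mathrm{Ai}'(x)\mathrm{Ai}(y)}{x-y}=\int_0^\infty \mathrm{Ai}(x+s)\mathrm{Ai}(y+s)\,ds .$$
Let $I$ be open and bounded below. Denote by $1>\lambda_0\ge\lambda_1\ge\cdots$ the eigenvalues of $K$ on $L^2(I)$, by $D(I;\lambda)$ the determinant of $1-\lambda K$, and by $E(n;I)$ the probability of exactly $n$ points in $I$. With $\rho_i=\lambda_i/(1-\lambda_i)$,
$$D(I;1-u)=\sum_n E(n;I)\,u^n=E(0;I)\prod_i(1+u\rho_i).\tag{1}$$

For $I=(-2t,\infty)$ and fixed $i$, Tracy and Widom [1] found
$$1-\lambda_i\sim\frac{\sqrt\pi}{i!}\,2^{5i+3}\,t^{3i/2+3/4}\exp\left(-\tfrac83t^{3/2}\right),\tag{2}$$
and deduced the asymptotics of $r(n;I)=E(n;I)/E(0;I)$ for fixed $n$. They applied the WKB method to a differential operator commuting with $K$. (Bothner [2] proved (2) by Riemann–Hilbert methods. The sine kernel case goes back to Fuchs and Slepian [3]. For the half-line with $\lambda\to1$ as $t\to\infty$, see also [4].)

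For a general union of intervals no commuting differential operator is known. The work of which we are aware concerns $E(0;I)$ [5, 6], determinants with fixed parameters [7], or large deviation rates [8]. We know of no analogue of (2), even for two intervals.

Throughout we take
$$I=tJ,\qquad N=t^{3/2}\to\infty,$$
where $J$ is a fixed open set, bounded below, with the following properties.

**(A)** The complement $J^c$ is *homogeneous*: for some $\eta>0$, $|J^c\cap(x-\delta,x+\delta)|\ge\eta\delta$ whenever $x\in J^c$ and $0<\delta<1$.

**(B)** There is a negative $x_0\in J$ such that only finitely many components of $J$ meet $(x_0,\infty)$.

These hold for any finite union of intervals with disjoint closures that meets the negative axis. They also allow $J^c$ to have a Cantor part of positive measure. To leading order the mean number of points in $I$ is $\kappa_0N$, where
$$\kappa_0=\frac1\pi\int_{J\cap(-\infty,0)}\sqrt{|x|}\,dx .$$

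We prove three results. The first (Proposition 4) is that the normalized resolvent kernel is asymptotically a Szegő kernel. This takes the place of the commuting operator. The second (Theorem 1) extends (2) and the formula for $r(n;I)$ to all such $J$, and also treats prescribed numbers of points in separate components. The constants become almost periodic functions of $N$. The third (Theorem 2) gives the asymptotics of $1-\lambda_n$ and of $E(n+1;I)/E(n;I)$ when $n=\kappa N+O(1)$, for any fixed $\kappa\in(0,\kappa_0)$. We do not evaluate $E(0;I)$ itself, and we claim no error rates and no uniformity in $\kappa$.

The use of Hardy spaces of multivalued functions is due to Widom [9], who treated orthogonal polynomials on systems of arcs. Peherstorfer and Yuditskii [10] extended it to homogeneous sets, and Section IV follows their general plan. What must be supplied here is an approximation by functions in the range of the Airy projection, under a weight that varies with $N$. For this we borrow the lenses of Deift and Zhou [11], in a scalar form related to Totik's discretization of potentials [12].

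## II. The potential

Fix a level $0<v\le\infty$, and let $V=0$ on $J^c$ and $V=v$ on $J$. Put $h_0(z)=-\frac23\,\mathrm{Re}\,z^{3/2}$, with the principal branch, and
$$h=\sup\{u:\ u\text{ subharmonic in }\mathbb C,\ \ u\le V\text{ on }\mathbb R,\ \ u-h_0\text{ bounded above}\}.$$
Let $\mu=\Delta h/2\pi$, $\Sigma=\operatorname{supp}\mu$ and $\Omega=\mathbb C\setminus\Sigma$. The components of $\mathbb R\setminus\Sigma$ are called *gaps*.

**Lemma 1.**

(a) *$h$ is continuous, subharmonic and symmetric about $\mathbb R$, and $h-h_0$ is nonnegative and bounded. Moreover $\Sigma\subset\mathbb R$, $h\le V$ on $\mathbb R$, and $h=V$ on $\Sigma$.*

(b) *$h_y>0$ in the upper half-plane, and $h''<0$ in the gaps. In particular $h<V$ almost everywhere in the gaps.*

(c) *$\Sigma$ is the disjoint union of $\Sigma_0=J^c\cap(-\infty,x_0)$ and finitely many (possibly no) nondegenerate compact intervals $\Sigma_1,\Sigma_2,\dots$, called bands. On each band $V$ is constant.*

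(d) *Near the right endpoint $e$ of a band, $h-V(e)=\mathrm{Re}[(z-e)^pc(z)]$, with $c$ analytic and real on $\mathbb R$. Either $p=\frac12$ and $c(e)>0$, or $p=\frac32$ and $c(e)<0$. The same holds at a left endpoint with $e-z$ in place of $z-e$.*

(e) *As $v$ varies, $\mu(J)$ takes every value in $(0,\kappa_0)$.*

*Proof.* We use standard potential theory [13].

(a) Let $a=\inf J$. The function $\mathrm{Re}[-\frac23(z-a)^{3/2}-a(z-a)^{1/2}]$ is harmonic off $(-\infty,a]$, vanishes there, and differs from $h_0$ by a bounded function. By the maximum principle it dominates every competitor $u$, and $h_0$ is a competitor.

Neither $J$ nor $J^c$ is thin at any of its points, by (A) and Wiener's criterion. So the upper regularization of $h$ is a competitor and equals $h$. Poisson modification shows that $h$ is harmonic away from the real points where $h=V$. These points form two disjoint closed sets, $\mathbb R\cap\{h\ge v\}$ and $J^c\cap\{h\ge0\}$. Hence $h|_\Sigma$ is continuous, and so is $h$ by the continuity principle.

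(b) For $\tau>0$ the function $h(\bar z+2i\tau)-h(z)$ is subharmonic in $\mathrm{Im}\,z>\tau$ and vanishes on the boundary. It is bounded above because $h_0$ increases with $|y|$. So it is nonpositive, which gives $h_y\ge0$, and then $h_y>0$ by the minimum principle. Thus the analytic function $-h_x+ih_y$ maps the upper half-plane into itself. It is real in the gaps, so its derivative there is positive.

(c) At a point of $\Sigma_0$ we have $h=0$, while $h\ge h_0\ge0$ nearby. So $h$ is not harmonic there, and $\Sigma_0\subset\Sigma$. The set $\Sigma$ is bounded above and $\Sigma\cap J$ is compact. By (B), therefore, $\Sigma\setminus\Sigma_0$ meets only finitely many components of $J$ and of $J^c$. It meets each in an interval, since strict concavity would give $h>V$ in an intervening gap. There are no isolated points because $h$ is finite.

(d) Reflection in the variable $(z-e)^{1/2}$ gives the stated form with $p$ half an odd integer. The condition $h_y>0$ leaves only the two cases.

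(e) Indicate the level by a superscript. For $v<v'$ the definition gives $0\le h^{v'}-h^v\le v'-v$, and the maximum principle gives $0\le h^v-h_0\le v$. So $\mu^v$ is vaguely continuous in $v$ and tends to $\pi^{-1}\sqrt{|x|}\,1_{x<0}\,dx$ as $v\to0$. The part of $\mu^v$ in $J$ is carried by $\mathbb R\cap\{h^\infty\ge v\}$, a compact subset of $J$. Hence $\mu^v(J)$ is continuous and vanishes for large $v$. Since $J$ is open, its lower limit as $v\to0$ is at least $\kappa_0$. ∎

Let $g$ be analytic off $(-\infty,\max\Sigma]$ and real to the right of $\Sigma$, with $\mathrm{Re}\,g=h$. Its boundary values from above and below are
$$g_\pm(x)=h(x)\pm i\pi\,\mu(x,\infty).\tag{3}$$

## III. The Hardy spaces

A *character* $\alpha$ assigns a number of modulus one to each gap, and $1$ to the unbounded gap. The characters form a compact metrizable group in the product topology. A function $G$ *has character* $\alpha$ if it is analytic in both half-planes and continues across the gaps, where $G_+=\alpha G_-$. By (3), $e^{-Ng}$ has the character
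$$\alpha_N=e^{-2\pi iN\mu(x,\infty)}\qquad(x\text{ in the gap}).$$

Let $L^2(\partial\Omega)$ be the space of pairs $G=(G_+,G_-)$ of functions on $\Sigma$, with
$$\|G\|^2=\int_\Sigma\left(|G_+|^2+|G_-|^2\right)dx .$$
Let $H^2(\alpha)$ consist of the functions of character $\alpha$ that have finite norm and lie in the Smirnov class. (This means that the lift to the disc is a bounded function divided by a bounded outer function.) Since $1+\sqrt{z-\inf J}$ has positive real part, it is outer. So functions of polynomial growth lie in the Smirnov class.

Fix a real $z_0>\max\Sigma$. The map $z\mapsto1/(z_0-z)$ takes $\Sigma\cup\{\infty\}$ and $\Sigma_0\cup\{\infty\}$ to compact homogeneous sets. We quote two facts about the complement of such a set.

**(F1)** Harmonic measure $\omega$ at $z_0$ is equivalent to Lebesgue measure on the two sides of the set, and its density $\varpi$ satisfies $\log\varpi\in L^1(\omega)$ [10, 14, 15].

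**(F2)** Every character is the character of a nonzero bounded function. As $\alpha\to1$, there are functions of character $\alpha$, bounded by $1$, whose values at $z_0$ tend to $1$. (These are theorems of Widom and of Hayashi and Hasumi, which apply to homogeneous sets by [14, 15]. See [16, Theorems 1.1 and 1.2].)

By (F1), division by the outer function of modulus $\varpi^{1/2}$ identifies $H^2(\alpha)$ with an ordinary Hardy space of automorphic functions on the disc. So $H^2(\alpha)$ is closed in $L^2(\partial\Omega)$, and a nonzero element cannot vanish on a boundary set of positive measure. We write $P_\alpha$ for the orthogonal projection onto it and $S_\alpha(z,\xi)$ for its reproducing kernel, the *Szegő kernel*.

If $G\in H^2(\alpha)$ and $\|G\|\le2$, then
$$\log|G|\le U,\qquad U\ge0\text{ harmonic in }\Omega,\qquad U(z_0)\le C,\tag{4}$$
with $C$ independent of $G$ and $\alpha$. Indeed, let $U$ be the harmonic extension of $\log^+|G|$ and use $2\log^+|G|\le|G|^2/\varpi+\log^+\varpi$.

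Let $\zeta_j(z)$ be the inverse Joukowski map from the complement of the band $\Sigma_j$ onto $|\zeta_j|>1$. Let $\zeta_0$ be the same map for a fixed segment in $(-\infty,\inf J)$. Call $G\in H^2(\alpha)$ *regular* if $(1+|z|)G$ is bounded and, for each band, $G$ continues analytically in $\zeta_j$ across the unit circle and has no zeros on it.

**Lemma 2.**

(a) *As $\alpha\to1$ there are functions $M_\alpha$ of character $\alpha$, with $\sup|M_\alpha|\to1$, that tend to $1$ locally uniformly in $\Omega$ and locally in measure on the boundary. They continue across each circle $|\zeta_j|=1$, $j\ge1$, and tend to $1$ uniformly in a fixed neighborhood of it.*

(b) *Regular functions exist and span a dense subspace of $H^2(\alpha)$.*

(c) *The map $\alpha\mapsto S_\alpha(\cdot,\xi)$ is continuous into $L^2(\partial\Omega)$.*

*Proof.* (a) For real $\theta_j$ the function $\beta=\prod_{j\ge1}(\zeta_j/\zeta_0)^{\theta_j}$ is bounded above and below in modulus. Choose the $\theta_j$ so that $\alpha$, divided by the character of $\beta$, takes equal values on the two gaps adjoining each band. This quotient $\tilde\alpha$ is a character of $\mathbb C\setminus\Sigma_0$. If $\alpha\to1$, we may take $\theta_j\to0$, and then $\tilde\alpha\to1$. Multiply $\beta$ by the function that (F2) gives for $\tilde\alpha$. Functions bounded by $1$ that tend to $1$ at $z_0$ do so locally uniformly and, by the Poisson formula, locally in measure on the boundary. This proves (a).

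(b) Take a nonzero bounded function $H$ on $\mathbb C\setminus\Sigma_0$ of character $\tilde\alpha$, and divide out its zeros on the bands. Then $G_1=\beta H/\zeta_0$ is regular.

Given $G\in H^2(\alpha)$, let $O_L$ be the outer function, positive at $z_0$, with boundary modulus $\min\{1,L/((1+|x|)|G|)\}$. As $L\to\infty$ we have $O_L(z_0)\to1$, so the character of $O_L$ tends to $1$. Multiply $GO_L$ by the function from (a) that restores the character $\alpha$. The products tend to $G$ in norm. By Smirnov's maximum principle, we may thus assume that $(1+|z|)G$ is bounded.

Now let $\psi_j(\zeta_j)$ be the sum of the negative powers in the Laurent series of $G/G_1$ near $\Sigma_j$. The functions
$$G+G_1\sum_j\left[\psi_j(r\zeta_j)-\psi_j(\zeta_j)\right],\qquad r>1,$$
continue across the circles and tend to $G$ as $r\downarrow1$, by dominated convergence. Each becomes regular when a large multiple of $G_1$ is added.

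(c) The value $S_\alpha(\xi,\xi)$ is the maximum of $|G(\xi)|^2$ over unit vectors. Multiplication by $M_{\alpha'/\alpha}$ and $M_{\alpha/\alpha'}$ shows that it is continuous in $\alpha$. Expanding the square and using the reproducing property then gives
$$\|S_{\alpha'}(\cdot,\xi)-M_{\alpha'/\alpha}S_\alpha(\cdot,\xi)\|^2\to0\qquad(\alpha'\to\alpha).\qquad∎$$

## IV. The resolvent kernel

The map $(\mathcal A\psi)(x)=t^{1/2}\int\mathrm{Ai}(tx+y)\psi(y)\,dy$ is unitary on $L^2(\mathbb R)$. The rescaled kernel $tK(tx,ty)$ is that of the projection onto $\mathcal H=\mathcal AL^2(0,\infty)$, a space of entire functions. Since $|\mathrm{Ai}|\le Ce^{h_0}$ and $\partial_xh_0=-\mathrm{Re}\sqrt z\le0$, each $f\in\mathcal H$ satisfies $|f(z)|\le C_f(1+|z|)^{1/2}e^{Nh_0(z)}$. Therefore
$$fe^{-Ng}\in H^2(\alpha_N).$$

Fix a measurable $J'$ with $\Sigma\cap J\subset J'\subset J$. Let the weight $w$ equal $1$ on $J^c$, $e^{-2Nv}$ on $J'$, and $0$ elsewhere. Because $\lambda_0<1$, $\mathcal H$ is a closed subspace of $L^2(w)$. Denote the orthogonal projection onto it by $P$, and its reproducing kernel by $R_N$. When $v=\infty$, the Neumann series shows that $R_N$ is the rescaled kernel of $K(1-K)^{-1}$ on $I$.

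**Lemma 3.** *On compact subsets of $\Omega$, $R_N(z,z)\le Ce^{2Nh(z)}$. For fixed measurable $A\subset J$ and $\epsilon>0$,*
$$\int_AR_N(x,x)\,dx=O\left(e^{2N(\sup_Ah+\epsilon)}\right).$$

*Proof.* If $\|f\|_w=1$, then $\|fe^{-Ng}\|^2\le2$, so (4) gives $\log|f|\le Nh+U$. Harnack's inequality yields the first assertion.

By the Poisson representation in each half-plane, the area integral of $U$ over a bounded set is at most a constant times $U(z_0)$. Averaging the subharmonic function $\log|f|$ over small discs thus gives $\log|f(x)|\le N(h(x)+\epsilon)+C$ on bounded sets. For large positive $x$, Harnack's inequality in the slit plane gives $U(x)\le C\sqrt x$, while $h(x)\le C-\frac23x^{3/2}$. These bounds give the second assertion. ∎

Define $\iota:L^2(\partial\Omega)\to L^2(w)$ by
$$\iota G=G_+e^{Ng_+}+G_-e^{Ng_-}\ \text{ on }\Sigma,\qquad \iota G=0\ \text{ elsewhere}.$$
On $\Sigma$ we have $w|e^{Ng_\pm}|^2=1$. Hence $\|\iota\|\le\sqrt2$, and $\langle f,\iota G\rangle_w=\langle fe^{-Ng},G\rangle$ for $f\in\mathcal H$. In particular
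$$e^{-N\overline{g(\xi)}}R_N(\cdot,\xi)=P\,\iota\,S_{\alpha_N}(\cdot,\xi).\tag{5}$$

**Proposition 4.** *Let $N\to\infty$ along a sequence for which $\alpha_N\to\alpha$.*

(a) *$\langle\iota G,\iota F\rangle_w\to\langle G,F\rangle$ for $G,F\in L^2(\partial\Omega)$.*

(b) *$\|P\iota G-\iota G\|_w\to0$ for $G\in H^2(\alpha)$.*

(c) *Locally uniformly in $\Omega$, for every $G\in L^2(\partial\Omega)$,*
$$e^{-Ng}P\iota G\to P_\alpha G,\qquad e^{-Ng(z)-N\overline{g(\xi)}}R_N(z,\xi)\to S_\alpha(z,\xi).\tag{6}$$

*Proof.* We use the following remark twice. If a sequence is bounded in the Hardy space $E^2$ of a rectangle and tends to zero pointwise, then its boundary values tend weakly to zero in $L^2$. This holds because the point evaluations span a dense set of functionals.

(a) The cross terms contain the factor $e^{-2\pi iN\mu(x,\infty)}$ or its conjugate. On $\Sigma_j$, $j\ge0$, this factor is the boundary value of $e^{-2N(g-V|_{\Sigma_j})}$. In any rectangle above the convex hull of $\Sigma_j$, that function is bounded by $1$ and tends to zero, by Lemma 1(a),(b). So the factor tends to zero weak-$*$ in $L^\infty(\Sigma)$.

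(b) By Lemma 2 we may assume that $G$ is regular. Then $\Psi=M_{\alpha_N/\alpha}\,G\,e^{Ng}$ is single-valued in $\Omega$. We first remove its jumps on the bands and then deal with $\Sigma_0$.

*The bands.* Near a band regard $\Psi$ as a function of $\zeta=\zeta_j$, and set $Z=\Psi(1/\zeta)/\Psi(\zeta)$. Then $\Psi(1+Z)$ is analytic in $z$ near the band and equals $\Psi_++\Psi_-$ on it. By reflection, $|Z|\le Ce^{-2N(h-V|_{\Sigma_j})}$.

Enclose each band in a thin hexagon that leaves both endpoints at angles $\pm\pi/3$ with the band. Let $\mathcal L$ be the union of these contours, oriented counterclockwise. Away from the endpoints, $Z$ is exponentially small on $\mathcal L$ by Lemma 1(b). At a small distance $r$ from an endpoint $e$, Lemma 1(d) gives
$$Z=\left(1+O(r^{1/2})\right)\exp\left[-2N|c(e)|\,r^pe^{i\theta}(1+O(r))\right],\qquad|\theta|\le\pi/3 .$$
If $|Z|>\frac12$, it follows that $|\arg Z|\le\sqrt3\log2+o(1)<\pi/2$. So $\mathrm{Re}(1+Z)\ge\frac12$ on $\mathcal L$ for large $N$. The principal logarithm $\ell=\log(1+Z)$ is therefore Hölder continuous, and near the endpoints
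$$|\ell|\le Ce^{-Nr^p/C},\qquad|\ell-\log2|\le C\left(r^{1/2}+Nr^p\right).\tag{7}$$

Put
$$\Lambda(z)=\frac1{2\pi i}\int_{\mathcal L}\frac{\ell(s)}{s-z}\,ds .$$
Since $\int|\ell|\,|ds|\to0$, we have $\Lambda(x)\to0$ at every real $x$ other than an endpoint. Also $\Lambda$ is bounded at these $x$, uniformly in $x$ and $N$. To see this, note that $|s-x|\ge r\sin(\pi/3)$ near an endpoint. Use the first bound in (7) for $r>N^{-1/p}$ and the second for $r<N^{-1/p}$. What remains is $\log2$ times the integral of $ds/(s-x)$ between two conjugate points, and this is bounded.

Define $\tilde\Psi=\Psi e^{-\Lambda}$ outside $\mathcal L$ and $\tilde\Psi=\Psi(1+Z)e^{-\Lambda}$ inside. The jumps across $\mathcal L$ cancel, and $\tilde\Psi$ is bounded near the corners. So it is analytic in $\mathbb C\setminus\Sigma_0$, and
$$|\tilde\Psi(z)|\le C_N(1+|z|)^{-1}e^{Nh_0(z)}.\tag{8}$$
Let $f_0=\tilde\Psi$ on $\mathbb R\setminus\Sigma_0$ and $f_0=\tilde\Psi_++\tilde\Psi_-$ on $\Sigma_0$. On $\Sigma$ we have $f_0=e^{-\Lambda}\iota(M_{\alpha_N/\alpha}G)$. In the gaps, $w|f_0|^2\le C(1+|x|)^{-2}e^{2N(h-V)}$. Dominated convergence gives $\|f_0-\iota G\|_w\to0$.

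*The set $\Sigma_0$.* Since $w\le1$, it remains to show that the distance from $f_0$ to $\mathcal H$ in $L^2(\mathbb R)$ tends to zero. By duality it is enough to prove that $\int f_0\phi\,dx\to0$ when $\phi=\mathcal A\psi$, where $\psi=\psi_N$ is any sequence of unit vectors with compact supports in $(-\infty,0)$. Write $\phi=\phi^++\phi^-$, with
$$\phi^\pm(z)=\tfrac12t^{1/2}\int(\mathrm{Ai}\pm i\,\mathrm{Bi})(tz+y)\,\psi(y)\,dy .$$
For $\pm\mathrm{Im}\,z\ge0$ one has $|(\mathrm{Ai}\pm i\,\mathrm{Bi})(z)|\le C(1+|z|)^{-1/4}e^{-h_0(z)}$. Also $h_0(z+y)\ge h_0(z)$ for $y<0$. So by (8), $\tilde\Psi\phi^\pm$ is bounded and $O(|z|^{-5/4})$ in the corresponding half-plane. Cauchy's theorem gives $\int_{\mathbb R}\tilde\Psi_\pm\phi^\pm dx=0$, and therefore
$$\int_{\mathbb R} f_0\phi\,dx=\int_{\Sigma_0}\left(\tilde\Psi_+\phi^-+\tilde\Psi_-\phi^+\right)dx.\tag{9}$$

Now use the classical representation
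$$\pi(\mathrm{Ai}\pm i\,\mathrm{Bi})(z)=\int_0^\infty e^{\pm i(k^3/3+kz)}dk\pm i\int_0^\infty e^{-k^3/3+kz}dk\qquad(\pm\mathrm{Im}\,z>0).$$
By Plancherel's theorem, the first integral contributes to $\phi^\pm$ a function of norm at most $1$ in $H^2$ of the half-plane. The second contributes
$$\pm\frac{i\,t^{1/2}}{2\pi}\int_0^\infty e^{ktz}e^{-k^3/3}\left(\int e^{ky}\psi(y)\,dy\right)dk .$$
The Laplace transform is bounded on $L^2(0,\infty)$. So this function is bounded in $L^2(-\infty,0)$ and is $O(|\mathrm{Re}\,z|^{-1/2})$ for $\mathrm{Re}\,z<0$, uniformly in $N$.

Take any rectangle in the half-plane $\pm\mathrm{Im}\,z>0$ with one side on $(-\infty,x_0)$. There $h>0$, so $e^{-Ng}\phi^\pm$ is bounded in $E^2$ and tends to zero pointwise. Its boundary values are also bounded in $L^2(\Sigma_0)$, and hence tend weakly to zero in that space. On $\Sigma_0$ we have $g_+=-g_-$, so
$$\tilde\Psi_\mp\phi^\pm=\left(\tilde\Psi_\mp e^{-Ng_\mp}\right)\left(e^{-Ng_\pm}\phi^\pm\right).$$
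The first factor tends to $G_\mp$ in $L^2(\Sigma_0)$. Thus (9) tends to zero, which proves (b).

(c) By (5), Lemma 2(c), and parts (b) and (a),
$$e^{-Ng(\xi)}(P\iota G)(\xi)=\langle\iota G,P\iota S_{\alpha_N}(\cdot,\xi)\rangle_w\to\langle G,S_\alpha(\cdot,\xi)\rangle .$$
This is the first limit in (6). The second follows from it, (5) and Lemma 2(c). Lemma 3 and Vitali's theorem make the convergence locally uniform. ∎

## V. Asymptotics for fixed $n$

In this section $v=\infty$. Let $J_1,\dots,J_m$ be distinct components of $J$ on each of which $h$ takes a positive value. (Every component that meets the negative axis qualifies.) By Lemma 1, $h$ has a unique maximum point $c_j$ in $J_j$, and $\gamma_j=-h''(c_j)>0$.

For $\mathbf n=(n_1,\dots,n_m)$, let $E(\mathbf n;I)$ be the probability of exactly $n_j$ points in each $tJ_j$ and none in the rest of $I$. Let $W_{\mathbf n}(\alpha)$ be the Gram determinant of the functionals $G\mapsto G_+^{(i)}(c_j)/i!$, $0\le i<n_j$, on $H^2(\alpha)$:
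$$W_{\mathbf n}(\alpha)=\det\left[\frac{\partial_z^i\,\partial_{\bar\xi}^{i'}S_\alpha(c_j,c_{j'})}{i!\,i'!}\right].$$
It is continuous in $\alpha$, by (4) and Lemma 2(c). It is positive because the functionals are independent: $H^2(\alpha)$ contains a function that vanishes at no $c_j$, together with its products with all polynomials in $1/\zeta_0$.

For $i\ge0$, let $A_i(\alpha)$ be the $m\times m$ Gram matrix of the functionals
$$G\mapsto\gamma_j^{-i/2-1/4}\,G_+^{(i)}(c_j)/i!$$
on the subspace of functions vanishing to order at least $i$ at every $c_j$. Denote its eigenvalues by $\tau_{i,0}\ge\dots\ge\tau_{i,m-1}>0$.

**Theorem 1.** *Let $J$ be open and bounded below, and satisfy* (A) *and* (B).

(a) *For fixed $\mathbf n$, as $N\to\infty$,*
$$\frac{E(\mathbf n;I)}{E(0;I)}\sim W_{\mathbf n}(\alpha_N)\prod_{j=1}^m\prod_{i=0}^{n_j-1}\frac{\sqrt{2\pi}\;i!\;e^{2Nh(c_j)}}{(2N\gamma_j)^{i+1/2}}.\tag{10}$$

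(b) *Let $c_1,\dots,c_m$ be all the points at which $h$ attains its maximum $h_*$ on $\mathbb R$. For fixed $n$, $r(n;I)$ is asymptotic to the sum of the right sides of* (10) *over $n_1+\dots+n_m=n$. For fixed $i\ge0$ and $0\le l<m$,*
$$1-\lambda_{mi+l}\sim\frac{(2N)^{i+1/2}\,e^{-2Nh_*}}{\sqrt{2\pi}\;i!\;\tau_{i,l}(\alpha_N)}.\tag{11}$$

*Proof.* By compactness and continuity it suffices to consider sequences with $\alpha_N\to\alpha$.

(a) The standard formula for Janossy densities [17] gives
$$\frac{E(\mathbf n;I)}{E(0;I)}=\frac1{n_1!\cdots n_m!}\int_{J_1^{n_1}\times\dots\times J_m^{n_m}}\det\left[R_N(x_a,x_b)\right]dx .$$
Fix small neighborhoods of the $c_j$. By Hadamard's inequality and Lemma 3, the region where some variable lies outside its neighborhood contributes exponentially less than the right side of (10).

In the remaining region, extract from the determinant the factor $\prod_ae^{2Nh(x_a)}$ and the squared Vandermonde determinant of each group of variables. What is left is a determinant of divided differences of the normalized kernel in (6). Since (6) holds in complex neighborhoods of the $c_j$, it converges uniformly to a continuous function. The value of that function when all variables are at their $c_j$ is $W_{\mathbf n}(\alpha)$. Now (10) follows from Laplace's method and
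$$\frac1{n!}\int_{\mathbb R^n}\prod_{a<b}(x_a-x_b)^2\,e^{-N\gamma\sum x_a^2}\,dx=\prod_{i=0}^{n-1}\frac{\sqrt{2\pi}\;i!}{(2N\gamma)^{i+1/2}} .$$

(b) The maximum points form a compact subset of $J$, with at most one in each component, so they are finite in number. By Lemma 3, configurations with a point outside $J_1\cup\dots\cup J_m$ are exponentially negligible. This gives the assertion about $r(n)=r(n;I)$.

Put $\varepsilon_i=\sqrt{2\pi}\,i!\,(2N)^{-i-1/2}e^{2Nh_*}$, so that $\varepsilon_{i+1}/\varepsilon_i\to0$. For $n=mi+l$ with $0\le l\le m$, the dominant terms are those with every $n_j$ equal to $i$ or $i+1$. By the Schur complement formula, their ratios to the term $(i,\dots,i)$ are $\varepsilon_i^l$ times the principal minors of order $l$ of $A_i$. So the numbers
$$a_l=\varepsilon_i^{-l}\,r(mi+l)/r(mi)$$
tend to the coefficients of $\det(1+uA_i(\alpha))$ for $0\le l\le m$, and to zero for every other fixed $l\ge-mi$. By (1) and Newton's inequalities, $a_{l+1}/a_l$ decreases with $l$, which controls the tail. Hence, locally uniformly for $u\ne0$,
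$$\sum_la_lu^l=\frac{\varepsilon_i^{mi}}{r(mi)}\,u^{-mi}\prod_{n\ge0}\left(1+\frac{u\rho_n}{\varepsilon_i}\right)\to\det\left(1+uA_i(\alpha)\right).$$
By the argument principle, exactly $mi$ of the numbers $\rho_n/\varepsilon_i$ tend to infinity, and the next $m$ tend to the eigenvalues of $A_i(\alpha)$. Since $1-\lambda_n=1/(1+\rho_n)$, this is (11). ∎

(Gaussian factors like those in (10) are familiar from the "birth of a cut" in matrix models [18].)

If $h$ has a single maximum point $c$, the result simplifies. Let $b$ be the Blaschke factor of $\Omega$ at $c$, so that $-\log|b|$ is the Green function, and let $\alpha_b$ be its character. The functions vanishing to order $i$ at $c$ form $b^iH^2(\alpha\alpha_b^{-i})$. So, with $\gamma=-h''(c)$,
$$1-\lambda_i\sim\frac{(2N\gamma)^{i+1/2}\,e^{-2Nh(c)}}{\sqrt{2\pi}\;i!\;|b'(c)|^{2i}\,S_{\alpha_N\alpha_b^{-i}}(c,c)} .\tag{12}$$

For $J=(-2,\infty)$ we have $g=2(z+2)^{1/2}-\frac23(z+2)^{3/2}$. Then $c=-1$, $h(c)=\frac43$, $\gamma=1$, $|b'(c)|=\frac14$ and $S(c,c)=1/(8\pi)$. Thus (12) reduces exactly to (2).

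For $J=(a_1,a_2)\cup(a_3,\infty)$ with $a_1<a_2<a_3<0$, we have $\Sigma=J^c$. Let $\varphi$ map $\Omega$ conformally onto $1<|\varphi|<1/q$, with $[a_2,a_3]$ going to the inner circle. The functions $\sqrt{\varphi'}\,\varphi^k$, $k\in\mathbb Z-N\mu[a_2,a_3]$, form an orthogonal basis of $H^2(\alpha_N)$, so
$$S_{\alpha_N}(c,c)=\frac{|\varphi'(c)|}{2\pi}\sum_{k}\frac{|\varphi(c)|^{2k}}{1+q^{-2k-1}} .$$
This is periodic in $N$. It is not constant, since its Fourier coefficients are nonvanishing beta integrals. So the oscillation is already present for two intervals. For this $J$, Krasovsky and Maroudas [6] determined $E(0;I)$ up to a factor $1+o(1)$. Together with their result, Theorem 1 determines each $E(n;I)$ to the same accuracy.

## VI. Asymptotics for $n$ proportional to $t^{3/2}$

Fix $\kappa\in(0,\kappa_0)$ and, by Lemma 1(e), a level $v$ with $\mu(J)=\kappa$. All objects now refer to this level. The answer involves the stationary values $\sigma$ on $H^2(\alpha)$ of the quotient
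$$\int_{\Sigma\cap J}\left(|G_+|^2+|G_-|^2\right)dx\ \Big/\int_{\Sigma\cap J^c}\left(|G_+|^2+|G_-|^2\right)dx .$$
We first show that they form a two-sided sequence, and label it.

Choose a nonzero $G_0\in H^2(\alpha)$. Let $\Gamma$ consist of disjoint ellipses, one closely surrounding each band in $J$, that avoid the zeros of $G_0$ and neither meet nor enclose a point of $J^c$. Let $\chi$ be the indicator of the interior of $\Gamma$. Set
$$XF=\frac F{G_0}\Big|_\Gamma,\qquad(Y\psi)(z)=\frac{G_0(z)}{2\pi i}\int_\Gamma\frac{\psi(s)\,ds}{s-z},\qquad\Pi=\chi-YX,\qquad B=P_\alpha\chi .\tag{13}$$
The operators $X:H^2(\alpha)\to L^2(\Gamma)$ and $Y:L^2(\Gamma)\to L^2(\partial\Omega)$ are Hilbert–Schmidt. The eigenvalues of the self-adjoint operator $B$ on $H^2(\alpha)$ are the numbers $\sigma/(1+\sigma)$.

The function $\Pi F$ has no jump across $\Gamma$, and $|\Pi F|\le|F|+C|G_0|$. So it lies in $H^2(\alpha)$. Since $\Pi F/G_0$ is analytic outside $\Gamma$ and vanishes at infinity, $\Pi^2=\Pi$. For $l\ge1$ and a band $\Sigma_j\subset J$, the range of $\Pi$ contains $G_0\zeta_j^{-l}$ and its kernel contains $G_0\zeta_0^{-l}$. So both are infinite-dimensional.

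Now $B-\Pi=P_\alpha YX$ is of trace class, and hence so is $B-B^2$. Let $Q$ be the spectral projection of $B$ for $(\frac12,1]$. Then $B-Q$ and $Q-\Pi$ are of trace class, and $Q$ and $1-Q$ have infinite rank. Neither $0$ nor $1$ is an eigenvalue of $B$, since an eigenfunction would vanish on a boundary set of positive measure. So the $\sigma$, with multiplicities, form a two-sided sequence decreasing from $\infty$ to $0$.

We denote them by $\sigma_k(\alpha)$, with $k$ running in unit steps, and give the first term not exceeding $1$ the real label
$$k_0=\nu+\operatorname{tr}(Q-\Pi),\qquad\nu=\frac1{2\pi i}\int_\Gamma\frac{G_0'}{G_0}\,dz .$$
(The trace is the index of a pair of projections; compare [19].) For each label $k$ put
$$\Theta_k(u;\alpha)=\prod_{l<k}\frac{u^{-1}+\sigma_l}{1+\sigma_l}\ \prod_{l\ge k}\frac{1+u\sigma_l}{1+\sigma_l}=\sum_{j\in\mathbb Z}\theta_j(k,\alpha)\,u^j .$$
The products converge for $u\neq0$, and all the $\theta_j$ are positive.

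**Theorem 2.** *Let $J$ be as in Theorem 1, and fix $\kappa\in(0,\kappa_0)$ and $v$ as above. Let $N\to\infty$ with $k=n-\kappa N$ bounded. Then, locally uniformly for $u\ne0$,*
$$u^{-n}\,\frac{D(I;1-ue^{-2Nv})}{D(I;1-e^{-2Nv})}=\Theta_k(u;\alpha_N)+o(1).\tag{14}$$
*Moreover*
$$1-\lambda_n\sim\frac{e^{-2Nv}}{\sigma_k(\alpha_N)},\qquad\frac{E(n+1;I)}{E(n;I)}\sim\frac{\theta_1(k,\alpha_N)}{\theta_0(k,\alpha_N)}\,e^{2Nv}.\tag{15}$$
*The prefactors in* (15) *stay between positive constants and do not depend on the choice of $G_0$ and $\Gamma$.*

*Proof.* First suppose that $\alpha_N\to\alpha$ and $n-\kappa N\to k$. We show that the normalized quantities converge to their stated values at $(k,\alpha)$.

For $u\ne0$ consider the determinant, on $H^2(\alpha)$,
$$\Delta(u)=\det\left[(1+(u-1)\Pi)^{-1}(1+(u-1)B)\right].$$
If $B$ is replaced by $Q$, the logarithmic derivative is $\operatorname{tr}(Q-\Pi)/u$. That determinant is therefore $u^{\operatorname{tr}(Q-\Pi)}$, and the trace is an integer. The remaining factor is diagonal in the eigenbasis of $B$. Thus for every label $l$,
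$$\Delta(u)=u^{l-\nu}\,\Theta_l(u;\alpha).\tag{16}$$
Next, $X\Pi=\Pi_\Gamma X$, where $\Pi_\Gamma$ is the bounded Cauchy projection in $L^2(\Gamma)$ onto the functions analytic outside $\Gamma$ and zero at infinity. Also $(1+(u-1)\Pi)^{-1}=1+(u^{-1}-1)\Pi$. Moving $X$ to the front gives
$$\Delta(u)=\det\nolimits_{L^2(\Gamma)}\left[1+(u-1)\left(1+(u^{-1}-1)\Pi_\Gamma\right)XP_\alpha Y\right].\tag{17}$$

We repeat the construction in $\mathcal H$. In Section IV take for $J'$ a compact real neighborhood of $\Sigma\cap J$ lying inside $\Gamma$, and put $\Phi=P\iota G_0$. By (6), $\Phi e^{-Ng}\to G_0$ near $\Gamma$. So the number $d_N$ of zeros of $\Phi$ inside $\Gamma$ satisfies
$$d_N-\kappa N\to\nu .$$
In particular $k$ is a label, and $n-d_N=k-\nu$ for large $N$.

Define $X_N,Y_N,\Pi_N,B_N$ by (13), with $\Phi$ and $P$ in place of $G_0$ and $P_\alpha$. By Lemma 3, $X_N$ and $Y_N$ have bounded Hilbert–Schmidt norms. The function $\Pi_Nf$ is $\Phi$ times the sum of the principal parts of $f/\Phi$ inside $\Gamma$.

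The form of its reproducing kernel shows that $\mathcal H$ is a de Branges space, and $\mathrm{Ai}$ and $\mathrm{Ai}'$ have no common zero. So $f/(z-s)\in\mathcal H$ whenever $f\in\mathcal H$ and $f(s)=0$ [20]. Hence $\Pi_N$ is an idempotent on $\mathcal H$ of rank $d_N$. The computation leading to (17) now shows that $u^{-d_N}\det(1+(u-1)B_N)$ equals the right side of (17), with $X_NPY_N$ in place of $XP_\alpha Y$.

The kernel of $X_NPY_N$ is
$$\frac1{2\pi i\,\Phi(\xi)}\,P\left[\frac{\Phi}{s-\cdot}\right](\xi).$$
By Proposition 4(b), $\Phi/(s-\cdot)-\iota\big(G_0/(s-\cdot)\big)\to0$ in $L^2(w)$. So by (6) and Lemma 3, this kernel tends to that of $XP_\alpha Y$. The kernels are analytic and uniformly bounded near $\Gamma\times\Gamma$. They therefore converge with all derivatives, and the operators converge in trace norm. Hence, locally uniformly for $u\ne0$,
$$u^{-d_N}\det(1+(u-1)B_N)\to\Delta(u).\tag{18}$$

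Let $B_N'$ be the positive operator on $\mathcal H\subset L^2(w)$ with quadratic form $e^{-2Nv}\int_{J\setminus J'}|f|^2$. Then
$$\operatorname{tr}B_N'=e^{-2Nv}\int_{J\setminus J'}R_N(x,x)\,dx\to0 .$$
Indeed, the part where $h<v/2$ is exponentially small by Lemma 3. The rest lies in a compact subset of $\Omega$, where the integrand is at most $Ce^{2N(h-v)}$ and $h<v$ almost everywhere.

Consider the form $\int_{J^c}|f|^2+ue^{-2Nv}\int_J|f|^2$ on $\mathcal H$. Relative to the inner product of $L^2(\mathbb R)$, its determinant is $D(I;1-ue^{-2Nv})$. Relative to that of $L^2(w)$, it is represented by $1+(u-1)B_N+uB_N'$. The two determinants differ by a factor independent of $u$, so
$$\frac{D(I;1-ue^{-2Nv})}{D(I;1-e^{-2Nv})}=\frac{\det(1+(u-1)B_N+uB_N')}{\det(1+B_N')} .$$
The norm of $\Pi_N$ and the trace norm of $B_N-\Pi_N$ are bounded, so the term $uB_N'$ does not affect the limit (18). With (16), this shows that the left side of (14) tends to $\Theta_k(u;\alpha)$.

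By (1), comparing Laurent coefficients gives the second formula in (15). For the first, let $\sigma>0$ differ from all the $\sigma_l$, and compare winding numbers on $|u|=1/\sigma$. For large $N$,
$$\#\{i:\rho_i>\sigma e^{2Nv}\}-n=\#\{l\ge k:\sigma_l>\sigma\}-\#\{l<k:\sigma_l<\sigma\}.$$
The right side is positive if $\sigma<\sigma_k$ and nonpositive if $\sigma>\sigma_k$. So $\rho_ne^{-2Nv}\to\sigma_k(\alpha)$. These limits also show that, for such $\alpha$, the labeling does not depend on $G_0$ or $\Gamma$.

It remains to pass from convergent sequences to the statement as given. Since $N\mapsto\alpha_N$ is a homomorphism into a compact group, each pair $(n-\kappa N,\alpha_N)$ is itself a limit of such pairs with $N'\to\infty$. The values of $\sigma$ and $\Theta$ at that pair are therefore limits of the kind just computed. A diagonal argument then shows that they tend to $\sigma_k(\alpha)$ and $\Theta_k(\cdot\,;\alpha)$ whenever $(n-\kappa N,\alpha_N)\to(k,\alpha)$. Every sequence with $n-\kappa N$ bounded has such a subsequence, and the theorem follows. ∎

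As an illustration, let $J$ be a half-line. Then $\Omega$ is conformally an annulus $1<|\varphi|<1/q$, with the band going to the inner circle. The eigenfunctions are $\sqrt{\varphi'}\,\varphi^k$, with stationary values $q^{2k+1}$. Take for $G_0$ the first of them whose value is at most $1$, so that $\nu$ is its exponent $k$. Then $Q$ is given by the formula for $\Pi$ with the Cauchy kernel in the variable $\varphi$, and
$$\operatorname{tr}(Q-\Pi)=-\frac1{4\pi i}\int_\Gamma\frac{\varphi''}{\varphi'}\,dz=0 .$$
Hence $\sigma_k=q^{2k+1}$, and $\Theta_k$ is a normalized Jacobi triple product. (Theta functions arise in the corresponding regime for the sine kernel on one interval [21], and for the finite Hilbert transform on several intervals [22].)
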